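\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\supp}{supp}

\title{An Efficient Approximation Scheme for Monotone Moldable Jobs\\ on a Fixed Number of Resource Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization for $n$ independent monotone moldable jobs on a platform with $d$ types of resources. The capacities are arbitrary, a job may hold units of up to $s$ types at once, and its units need not be contiguous. The best ratios known so far are $1.4353+\eps$ for CPU/GPU Scheduling ($d=2$, $s=1$), due to Edler, Jansen, and Ohnesorge (2026), and $4$ for $d=s=2$. We give a $(1+\eps)$-approximation algorithm that uses no resource augmentation. With oracle access to the processing times, it takes $2^{(d/\eps)^{O(s)}}n^{1+o(1)}$ arithmetic steps. For fixed $d$, the bound is $2^{O((1/\eps)^{s+10})}n^{1+o(1)}$. We also show that, under the Exponential Time Hypothesis and for $d>s\ge3$, the number $s+10$ cannot be replaced by any constant below $s-2$. In this range, the power of $1/\eps$ is therefore determined up to an additive constant.
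\end{abstract}

{\small\noindent\textbf{Keywords.} Moldable Jobs, Multiple Resources, Approximation Scheme, Exponential Time Hypothesis.}

\section{Introduction}

In Multi-Resource Monotone Moldable Job Scheduling (MRMS), there are $n$ jobs and $d$ resource types, with $m_r\in\mathbb{Z}_{>0}$ interchangeable units of type $r\in[d]$. We write $m=(m_1,\dots,m_d)$ and compare vectors entrywise. The \emph{span} $s\in[d]$ bounds the number of types that one job may hold, so $s=d$ imposes no restriction. An \emph{allotment} is an integer vector $0\le a\le m$ with $1\le|\supp a|\le s$. With allotment $a$, job $j$ takes time $t_j(a)\in\mathbb{Q}_{>0}\cup\{\infty\}$, and this value is finite for at least one $a$.

The jobs are \emph{monotone}: additional units of a type that a job already holds neither increase its time nor decrease its work on that type. Equivalently, for allotments $a'\le a$ with the same support,
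\begin{equation}\label{eq:mono}
t_j(a)\;\le\;t_j(a')\;\le\;t_j(a)\prod_{r\in\supp a}\frac{a_r}{a'_r}.
\end{equation}
Nothing is assumed about allotments with different supports. A schedule gives each job an allotment and a starting time, after which the job runs without interruption. It is feasible if the allotments of the running jobs sum to at most $m$ at all times. We do not require contiguity. We look for a feasible schedule of minimum makespan, and call this minimum $\opt$.

The case $d=1$ is the classical problem of scheduling monotone moldable jobs. It is strongly NP-hard~\cite{JL18}, and without monotony no ratio below $\frac32$ is possible unless $\mathrm{P}=\mathrm{NP}$~\cite{Joh06}. Jansen and Land~\cite{JL18} obtained a polynomial-time approximation scheme (PTAS) by combining a scheme for many machines with that of Jansen and Th\"ole~\cite{JT10} for polynomially many machines. The degree of its running time grows very quickly with $1/\eps$. Fast algorithms reach the ratios $\frac32+\eps$~\cite{MRT07}, $1.4593+\eps$~\cite{JO26}, and most recently $1.4353+\eps$~\cite{EJO26}, even with contiguity.

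Less is known for $d\ge2$. In CPU/GPU Scheduling, each job runs either as a monotone moldable job on the CPUs or as a sequential job on one GPU. Germann et al.~\cite{GJOT24} gave a $(\frac32+\eps)$-approximation, which Edler, Jansen, and Ohnesorge~\cite{EJO26} improved to $1.4353+\eps$. For jobs that hold several resources together, such as cores, cache, and bandwidth, Sun et al.~\cite{SEG18} obtained the ratio $2d$. Perotin, Sun, and Raghavan~\cite{PSR21} improved it for $d\ge3$, reaching $d+O(\sqrt d)$. Approximation schemes are known for sequential jobs on few machine types~\cite{JM19} and for a constant total number of machines~\cite{ABKM02,CM01,JP05}. We know of none for parallel jobs on two or more types of unbounded capacity. Table~\ref{tab} summarizes the situation.

\begin{table}[t]
\centering
\caption{Independent monotone moldable jobs on a fixed number $d\ge2$ of resource types.}\label{tab}
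\smallskip
\begin{tabular}{llll}
\toprule
\textbf{Setting}&\textbf{Ratio}&\textbf{Runtime}&\textbf{Reference}\\
\midrule
CPU/GPU&$\frac32+\eps$&polynomial in $n$ and the capacities&\cite{GJOT24}\\
CPU/GPU&$1.4353+\eps$&polynomial in $n$ and the capacities&\cite{EJO26}\\
$s=d$&$2d$&polynomial in $n$ and the capacities&\cite{SEG18}\\
$s=d$&$d+O(\sqrt d)$&polynomial in $n$ and the capacities&\cite{PSR21}\\
any $s\le d$&$1+\eps$&$2^{O((1/\eps)^{s+10})}\,n^{1+o(1)}$&Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

Edler, Jansen, and Ohnesorge~\cite{EJO26} ask how small a ratio practically efficient algorithms can reach, and whether the dependence on the number of machines can be reduced. We study the trade-off between accuracy and running time behind these questions on heterogeneous platforms. As in~\cite{JL18}, the functions $t_j$ are given by an oracle. An oracle call counts as one step, and so does an arithmetic operation, including rounding and locating the leading bit of a number.

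\begin{theorem}\label{thm:main}
Let $\eps\in(0,\frac12]$. There is a deterministic $(1+\eps)$-approximation algorithm for MRMS with running time $2^{(d/\eps)^{O(s)}}n^{1+o(1)}$. For every fixed $d$, its running time is $2^{O((1/\eps)^{s+10})}n^{1+o(1)}$.
\end{theorem}

These bounds do not depend on the capacities, and the $o(1)$ depends only on $n$. The next theorem shows that the power of $1/\eps$ has to grow with the span at exactly this rate. Here $|I|$ denotes the size of the instance when all processing times are tabulated.

\begin{theorem}\label{thm:lower}
Assume the Exponential Time Hypothesis (ETH).
\begin{enumerate}
\item For fixed $d>s\ge3$ and $\mu\in(0,1)$, MRMS has no approximation scheme with running time $2^{O((1/\eps)^{s-2-\mu})}|I|^{O(1)}$.
\item There is a constant $\eps_0>0$ such that, with $s$ and $d=s+1$ part of the input, MRMS has no $(1+\eps_0)$-approximation with running time $2^{2^{o(s)}}|I|^{O(1)}$.
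\end{enumerate}
\end{theorem}

For CPU/GPU Scheduling, Theorem~\ref{thm:main} lowers the ratio of~\cite{EJO26} to $1+\eps$, provided that contiguity is not required.

\begin{corollary}\label{cor:gpu}
Non-contiguous CPU/GPU Scheduling has a $(1+\eps)$-approximation algorithm with running time $2^{O(1/\eps^{11})}n^{1+o(1)}$.
\end{corollary}

The closest bounds of this kind are those of Bansal et al.~\cite{BOVZ16} for Vector Scheduling in $d$ dimensions, where the power of $1/\eps$ lies between $d/3$ and $O(d\log\log d)$. In that problem the loads are the objective and may be exceeded by a factor $1+\eps$. In ours they are hard constraints, and a single missing unit can delay a long job by a constant fraction of the makespan.

Our approach is to split the load into two parts. The small demands of long jobs are counted exactly. All other demands, including the small demands of short jobs, may exceed \emph{the capacity left to them} by a small relative amount. We show that such an overload can always be repaired. The remaining capacity can vary over many orders of magnitude, so we round each job relative to the smallest remaining capacity during its execution. For fixed $d$, this leaves $(1/\eps)^{s+O(1)}$ classes of jobs. Two dynamic programs then select the classes and the starting times, and the number of classes enters their exponents only linearly, up to logarithmic factors.

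Several ingredients are known. Compressing large allotments is the main tool of Jansen and Land~\cite{JL18}. Raising negligible entries and gluing small vectors together come from Vector Scheduling~\cite{CK04,BOVZ16}. Setting aside a band of medium processing times is standard, see for example~\cite{ABKM02,JT10}. Our first dynamic program combines the trimming of lists, which goes back to knapsack algorithms~\cite{IK75}, with a binary scaling of multiplicities similar to that used for multi-choice integer programs~\cite{Roh25}.

\paragraph*{Organization of the Paper}
Section~\ref{sec:scheme} proves Theorem~\ref{thm:main}, and Section~\ref{sec:apps} applies it to CPU/GPU Scheduling and other platforms. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. Appendices~\ref{app:dp} and~\ref{app:count} contain the dynamic programs and the counting arguments.

\subsection{Preliminaries}

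Logarithms are binary, and time intervals are closed on the left and open on the right. Let $q$ be the smallest power of two with $q\ge2^{10}d^2/\eps$, and put
\[
\delta=1/q,\qquad\gamma=\delta^2/4,\qquad\xi=\delta^8,\qquad\theta=\delta^{20s},\qquad\Lambda=\log(1/\theta).
\]
Call an integer \emph{round} if it equals $i2^e$ for integers $1\le i<2q$ and $e\ge0$. Twice a round number is round, and each interval $[2^e,2^{e+1})$ contains at most $q$ round numbers. Rounding a positive integer down to a round one loses a factor of at most $1+\delta$.

Let $x_r=\lfloor m_r/(nq)\rfloor$ if $m_r\ge nq^2$, and $x_r=1$ otherwise. Let $\cA$ be the set of allotments in which every nonzero entry $a_r$ is round and at least $x_r/2$. Since $m_r/x_r\le nq^2$, we have $|\cA|\le O(dq\log(nq))^s$. Denote by $\opt_\cA$ the optimum over schedules that use only allotments from $\cA$.

\begin{lemma}\label{lem:round}
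$\opt_\cA\le(1+8s\delta)\opt$.
\end{lemma}
\begin{proof}
Take an optimal schedule. For every $r$ with $m_r\ge nq^2$, replace each positive entry $a_r$ by $a'_r=\max\{x_r,\lfloor(1-\delta)a_r\rfloor\}$. The load of type $r$ stays at most $nx_r+(1-\delta)m_r\le m_r$. As $a'_r\ge q$, we have $(1-\delta)a_r<a'_r+1\le(1+\delta)a'_r$. Now round all positive entries of all types down to round numbers. The resulting allotments lie in $\cA$, and no entry has shrunk by a factor of more than $(1+\delta)^2/(1-\delta)\le1+4\delta$. By~\eqref{eq:mono}, it suffices to stretch the schedule by $(1+4\delta)^s\le1+8s\delta$.
\end{proof}

We guess the makespan, as in the dual approximation method~\cite{HS87}. The value $L=\max_j\min_{a\in\cA}t_j(a)$ satisfies $L\le\opt_\cA\le nL$. Hence one of $O(q\log2n)$ guesses $C=L(1+\delta)^i$ is \emph{correct}, meaning that $\opt_\cA\le C\le(1+\delta)\opt_\cA$. For each guess we scale time so that $C=1-2\delta$.

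For a vector $a\ge0$, let $\|a\|=\max_ra_r/m_r$. The \emph{area} of job $j$ with allotment $a$ is $t_j(a)\|a\|$. We often use that nonnegative vectors with sum at most $c\cdot m$ have norms summing to at most $cd$.

Next Fit Decreasing Height packs rectangles of width at most $1$, height at most $h$, and total area $A$ into a strip of width $1$ and height $2A+h$~\cite{CGJT80}. Taking $\|a\|$ as the width gives the following.

\begin{lemma}\label{lem:nfdh}
Jobs with fixed allotments, processing times at most $\delta$, and total area $A$ can be scheduled with makespan at most $2A+\delta$ in time $O(dn\log2n)$.
\end{lemma}

Algorithm~\ref{alg} outlines the scheme. Its terms are defined in the next section.

\begin{algorithm}[ht]
\caption{Approximation Scheme for MRMS}\label{alg}
\begin{algorithmic}[1]
\For{every guess $C$, threshold $\lambda$, and candidate profile $F$}
\State Compute a list of admissible assignments of jobs to classes. \Comment{Lemma~\ref{lem:select}}
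\For{every assignment in the list}
\State Pack its short jobs into blocks. \Comment{Lemma~\ref{lem:blocks}}
\State Place blocks of maximum area with overload at most $\gamma$. \Comment{Lemma~\ref{lem:place}}
\State If no such placement exists, continue with the next assignment.
\State Postpone the jobs of all unplaced blocks and repair the schedule. \Comment{Lemma~\ref{lem:repair}}
\EndFor
\EndFor
\State \Return the schedule of smallest unscaled makespan.
\end{algorithmic}
\end{algorithm}

\section{An Approximation Scheme for Several Resource Types}\label{sec:scheme}

\subsection{Relaxed Schedules}

Divide $[0,1)$ into $q^2$ \emph{slots} of length $\delta^2$. A \emph{profile} $F$ consists of an integer vector $0\le F_k\le m$ for each slot $k$.

\begin{definition}
A \emph{relaxed schedule} for $F$ gives each job an allotment and declares it \emph{long}, \emph{short}, or \emph{postponed}. Short and postponed jobs have processing time at most $\delta$. Each long or short job occupies a subinterval of $[0,1)$ whose length is at least its processing time.

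The \emph{rigid part} of a long job is its allotment with all entries greater than $q$ set to zero. Its \emph{flexible part} consists of the other entries. The whole allotment of a short job is flexible. At every time in slot $k$, the rigid parts must sum to at most $m-F_k$, and the flexible parts to at most $(1+\gamma)F_k$.
\end{definition}

\begin{lemma}\label{lem:repair}
A relaxed schedule whose postponed jobs have area $A$ can be turned into a feasible schedule of makespan at most $1+2A+9d^2\delta$ in time $O(dn\log2n)$.
\end{lemma}
\begin{proof}
We first postpone further jobs. Fix a type $r$, and consider the intervals of the short jobs with $1\le a_r\le q$. Split them into layers $1,2,\dots$, such that each layer covers the union of the intervals not in earlier layers and covers no point more than twice. A layer is built greedily: take the leftmost point still to be covered, and add the interval that contains it and reaches furthest to the right. The $(i+2)$-th interval chosen misses the point for which the $(i+1)$-th was chosen, so it is disjoint from the $i$-th. With a search tree, each choice takes time $O(\log2n)$.

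The short jobs have total area at most $2d$. Hence for some residue modulo $q$, the layers whose index has this residue have area at most $2d\delta$. We postpone their jobs. Doing this independently for all types adds an area of at most $2d^2\delta$. In every job that is still long or short, we then replace each entry $a_r>q$ by $\lfloor(1-\delta)a_r\rfloor\ge(1-2\delta)a_r$.

\begin{claim}
Afterwards, the flexible load at every time in slot $k$ is at most $F_k$.
\end{claim}
\begin{proof}[Proof of Claim]
Fix a time and a type $r$. Write the original flexible load as $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ comes from entries at most $q$ and $\Phi_2$ from larger ones. The second term drops by at least $\delta\Phi_2\ge2\gamma\Phi_2$.

The first term is caused by $D\ge\delta\Phi_1$ short jobs, and each of the first $\lceil D/2\rceil$ layers contains one of them. Thus at least $\delta D/2-1\ge2\gamma\Phi_1-1$ of them are postponed, and each frees at least one unit. In total, the load drops by at least $2\gamma\Phi-1$.

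If $\Phi\le F_{k,r}$, there is nothing to show. Otherwise, integrality gives $1\le\Phi-F_{k,r}\le\gamma F_{k,r}$. Therefore $2\gamma\Phi-1\ge\gamma F_{k,r}\ge\Phi-F_{k,r}$.
\end{proof}

The total load is now at most $m$. By~\eqref{eq:mono}, every job fits into its interval once time is stretched by $(1-2\delta)^{-s}\le1+4s\delta$. We append the postponed jobs with Lemma~\ref{lem:nfdh}. The makespan is at most $1+4s\delta+2(A+2d^2\delta)+\delta\le1+2A+9d^2\delta$.
\end{proof}

\subsection{Classes and Blocks}

The algorithm tries every \emph{threshold} $\lambda\in\{\theta\delta^{2i}:i\in[q]\}$ and every \emph{candidate profile}. In a candidate profile, each entry $F_{k,r}$ arises from an integer in $[\max\{0,m_r-nq\},m_r]$ by setting all but its $1+\log(1/\xi)$ leading bits to zero. This truncation loses a factor of at most $1+\xi$. Fix $\lambda$ and $F$.

A \emph{range} $I$ is a nonempty set of consecutive slots, which we also view as a time interval. Its \emph{bottleneck} $F_I$ is the entrywise minimum of the vectors $F_k$ with $k\in I$. Let $f\le2F_I$ be a nonzero vector with at most $s$ nonzero entries, all of them round. Relative to $I$, we define its \emph{size} $\nu$, its \emph{share} $y$, and its \emph{template} $v$ by
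\[
\nu=\max_{r\in\supp f}\frac{f_r}{F_{I,r}},\qquad
y=\max\{2^{-e}:e\in\mathbb{Z}_{\ge0},\ 2^{-e}\theta\le\nu\},\qquad
v_r=\max\Bigl\{\frac{f_r}{y},\,\xi\theta F_{I,r}\Bigr\}
\]
for $r\in\supp f$, and $v_r=0$ elsewhere. For $f=0$ we put $\nu=y=0$ and $v=0$. In words, a small vector is doubled until its size reaches $\theta$, and negligible entries are raised. The definitions give
\begin{equation}\label{eq:template}
y\theta\le\nu,\qquad f\le yv\le f+\xi\nu F_I,\qquad v\le2F_I,\qquad\text{and}\qquad y<1\implies\|v\|\le2\theta.
\end{equation}
For the last two statements, note that $0<y<1$ implies $\nu<2y\theta$, and hence $v\le2\theta F_I$.

There are four sorts of \emph{classes}. Job $j$ may enter them with an allotment $a\in\cA$ as follows, where templates and shares are relative to $I$.
\begin{enumerate}
\item A \emph{long class} $(I,b,v)$ requires that $t_j(a)$ is at most the length of $I$, that $a$ has rigid part $b$, and that its flexible part is at most $2F_I$ and has template $v$. The \emph{weight} is the share $y$.
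\item A \emph{regular class} $(I,v,g,\ell)$ has a grid size $g\in[\lambda,\delta^2]$ that is a power of two, and a length $\ell\in\{g,2g,\dots,2qg\}$ with $\ell\le\delta$. It requires that $t_j(a)\le\ell$ and that $a\le2F_I$ has template $v$. The weight is the share $y$.
\item A \emph{tiny class} $(I,v)$ has $g=\ell=\lambda$. It requires that $t_j(a)\le\delta\lambda$ and that $a\le2F_I$ has template $v$. The weight is $y\,t_j(a)/\lambda$.
\item The \emph{postponed class} requires $t_j(a)\le\delta$. The weight is the area $t_j(a)\|a\|$.
\end{enumerate}
Regular and tiny classes are called \emph{short}.

\begin{lemma}\label{lem:count}
The number of classes is at most $K:=q^7(4dq\Lambda)^s$, and $K\theta\le\xi$.
\end{lemma}
\begin{proof}
The calculation is given in Appendix~\ref{app:count}.
\end{proof}

For each job $j$ and class $\kappa$, we fix an allotment with which $j$ enters $\kappa$ at the least possible weight $w_{j\kappa}\in[0,1]$. If there is none, then $w_{j\kappa}=\infty$. An \emph{assignment} puts each job into a class of finite weight. We write $\omega_\kappa$ for the total weight in class $\kappa$. The assignment is \emph{admissible} if, for every slot $k$, the rigid parts of the jobs in long classes with $k\in I$ sum to at most $m-F_k$. These are $R:=dq^2$ constraints, and they have to hold exactly.

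\begin{lemma}\label{lem:select}
Let $Z=Kq\log2n$. In time $nZ^{O(KR)}$, one can compute a list of $Z^{O(KR)}$ admissible assignments with the following property. For every admissible assignment with weights $\omega^*$, the list contains one with $\omega_\kappa\le(1+\xi)\omega^*_\kappa+\theta$ for all $\kappa$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dp}.
\end{proof}

A \emph{block} of a short class $\kappa$ holds the resource vector $v_\kappa$ for time $\ell_\kappa$. Its area is $\alpha_\kappa=\ell_\kappa\|v_\kappa\|\le2\delta$.

\begin{lemma}\label{lem:blocks}
The jobs of a short class $\kappa$ can be scheduled within $P_\kappa$ blocks, where
\[
\alpha_\kappa P_\kappa\le(1+2\delta)\alpha_\kappa\omega_\kappa+6\theta.
\]
The jobs in one block have total area at most $\alpha_\kappa$.
\end{lemma}
\begin{proof}
By~\eqref{eq:template}, jobs whose shares sum to at most $1$ can run side by side in a block. Shares are powers of two. If we pack them in decreasing order, all blocks but the last are therefore full.

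For a regular class this gives $P_\kappa=\lceil\omega_\kappa\rceil$. Either all shares are $1$ and $P_\kappa=\omega_\kappa$, or $\alpha_\kappa\le2\theta$ by~\eqref{eq:template}.

For a tiny class, we first use Next Fit to arrange the jobs of each share in sequences of duration at most $\lambda$. For each share, all sequences but one last longer than $(1-\delta)\lambda$. The shares of the sequences thus sum to at most $\omega_\kappa/(1-\delta)+2$. Packing the sequences side by side gives $P_\kappa\le(1+2\delta)\omega_\kappa+3$, and here $\alpha_\kappa\le2\lambda\le2\theta$.

The last statement follows from $\|a\|\le y\|v_\kappa\|$.
\end{proof}

A \emph{placement} starts some blocks of each short class $\kappa$ at multiples of $g_\kappa$. All blocks must lie in $[0,1)$, and at most $2d/\theta$ blocks of one class may start together. A block need not lie in the range of its class. For weights $\omega$, the placement has \emph{overload at most $x$} if, at every time in every slot $k$,
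\begin{equation}\label{eq:overload}
\sum_{\kappa\text{ long},\ k\in I_\kappa}\omega_\kappa v_\kappa\;+\sum_{\text{running blocks}}v\;\le\;(1+x)F_k.
\end{equation}

\begin{lemma}\label{lem:place}
Given $\omega$ and the numbers $P_\kappa$, consider the placements with overload at most $\gamma$ that use at most $P_\kappa$ blocks of each class $\kappa$. In time $2^{O(Kq\Lambda)}$, one can find such a placement of maximum area or decide that none exists.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dp}.
\end{proof}

\subsection{The Structure of a Near-Optimal Schedule}

We now show that, for a correct guess, nearly all the area of the short jobs can be placed in blocks.

\begin{lemma}\label{lem:structure}
Suppose that $\opt_\cA\le1-2\delta$. Then there are a threshold $\lambda$, a candidate profile $F$, an admissible assignment with weights $\omega^*$, and a placement with $N_\kappa$ blocks of each short class $\kappa$, such that
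\begin{enumerate}
\item the postponed class has weight at most $d\delta$,
\item the placement has overload at most $\gamma/4$ for $\omega^*$, and
\item $\sum_{\kappa\text{ short}}\alpha_\kappa(\omega^*_\kappa-N_\kappa)^+\le\delta$, where $x^+=\max\{x,0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a schedule with allotments $a_j\in\cA$ and makespan at most $1-2\delta$, and stretch it by $1/(1-2\delta)$. Job $j$ now has a \emph{reservation} in $[0,1)$ of length $p_j=t_j(a_j)/(1-2\delta)$. The reservations respect the capacities, so $\sum_jp_j\|a_j\|\le d$. The intervals $(\delta\lambda,\lambda/\delta]$ of the $q$ thresholds are disjoint. Hence, for some $\lambda$, the jobs with $p_j\in(\delta\lambda,\lambda/\delta]$ have area at most $d\delta$. We postpone them, which gives the first statement.

We shrink the other reservations as follows.
\begin{itemize}
\item If $p_j>\delta$, the job is long. It keeps the slots that lie entirely in its reservation, and so loses at most $2\delta^2\le2\delta p_j$.
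\item If $\lambda/\delta<p_j\le\delta$, the job is regular. Let $g$ be the power of two with $qg\le p_j<2qg$, so that $\lambda\le g\le\delta^2$. We move both ends inwards to multiples of $g$, which loses at most $2g\le2\delta p_j$.
\item If $p_j\le\delta\lambda$, the job is tiny. We shorten its reservation to length $t_j(a_j)$.
\end{itemize}
Every reservation still has length at least $t_j(a_j)$. The ends of all long and regular reservations are multiples of $\lambda$. We call a job \emph{active} during its reservation.

The rigid load is constant within slot $k$. Call it $\rho_k$, and note that its entries are at most $nq$. Truncating $m-\rho_k$ gives a candidate profile with $F_k\le m-\rho_k\le(1+\xi)F_k$. So in slot $k$, the rigid load is at most $m-F_k$ and the flexible load is at most $(1+\xi)F_k$.

Let $I_j$ be the set of slots that the reservation of $j$ meets, and let $f_j$ be the flexible part of $a_j$. Then $f_j\le2F_{I_j}$. Hence $f_j$ has a size $\nu_j$, a share $y_j$, and a template $v_j$ relative to $I_j$. We put $j$ into the class given by these data and its reservation. This assignment is admissible. We compute $\omega^*$ from the allotments $a_j$. The weights $w_{j\kappa}$ can only be smaller, and smaller weights preserve all three statements.

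\begin{claim}\label{cl:load}
At any time, the shares of the active jobs of one class sum to at most $2d/\theta$. Moreover, at every time in slot $k$,
\begin{equation}\label{eq:roundedload}
\sum_{j\text{ active}}y_jv_j\le(1+\gamma/4)F_k.
\end{equation}
\end{claim}
\begin{proof}[Proof of Claim]
Fix a time and a range $I$, and let $J$ be the set of active jobs with $I_j=I$. If $I$ is a single slot, then clearly $\sum_{j\in J}f_j\le2F_I$. Otherwise, the jobs of $J$ are simultaneously active at some time in \emph{every} slot of $I$: just before the end of the first slot, and at the beginning of each later one. So again $\sum_{j\in J}f_j\le2F_I$.

It follows that $\sum_{j\in J}\nu_j\le2d$. Together with $y_j\theta\le\nu_j$, this proves the first assertion. At most $q^4$ ranges contain slot $k$, and each of them has $F_I\le F_k$. By~\eqref{eq:template}, the left side of~\eqref{eq:roundedload} is at most
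\[
(1+\xi)F_k+2dq^4\xi F_k\le(1+3d\delta^4)F_k\le(1+\gamma/4)F_k.\qedhere
\]
\end{proof}

We now construct the placement.

\medskip\noindent\textbf{Regular classes.}
For each regular class $\kappa$ and each multiple of $g_\kappa$, let $Y$ be the total share of the jobs of $\kappa$ whose reservation begins there. We start $\lfloor Y\rfloor$ blocks at that time. At all times, the load of these blocks is at most the contribution of the regular jobs to~\eqref{eq:roundedload}. If $\|v_\kappa\|>2\theta$, then all shares are $1$ and $N_\kappa=\omega^*_\kappa$. Otherwise $\omega^*_\kappa-N_\kappa\le1/g_\kappa$. In both cases,
\[
\alpha_\kappa(\omega^*_\kappa-N_\kappa)^+\le2\theta\ell_\kappa/g_\kappa\le4q\theta.
\]

\medskip\noindent\textbf{Tiny classes.}
Let $Y_\kappa(\tau)$ be the total share of the jobs of the tiny class $\kappa$ that are active at time $\tau$. Then $\omega^*_\kappa=\lambda^{-1}\int_0^1Y_\kappa(\tau)\,\mathrm{d}\tau$. Define
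\[
z(\tau)=(\lfloor Y_\kappa(\tau)\rfloor)_{\kappa\text{ tiny}}\qquad\text{and}\qquad\bar z=\lambda^{-1}\int_0^1z(\tau)\,\mathrm{d}\tau.
\]
Rounding down has an effect only if $\|v_\kappa\|\le2\theta$. Hence $0\le\alpha_\kappa(\omega^*_\kappa-\bar z_\kappa)\le2\theta$.

Cut $[0,1)$ into \emph{windows} of length $\lambda$. Averaging over each window $W$ shows that $\bar z=\sum_Wz_W$, where $z_W$ is a convex combination of the finitely many vectors $z(\tau)$ with $\tau\in W$. The coefficients of these combinations solve a linear system with one equation per window and at most $K$ further equations. We pass to a basic nonnegative solution, as in the Shapley--Folkman lemma. Then all but at most $K$ windows are \emph{pure}, that is, $z_W=z(\tau_W)$ for some $\tau_W\in W$.

In a pure window we start $z_{W,\kappa}$ blocks of each tiny class $\kappa$, and in the other windows we start none. By~\eqref{eq:roundedload} and convexity, every window satisfies $\sum_\kappa z_{W,\kappa}\alpha_\kappa\le2d\lambda$. Hence $N_\kappa\le\bar z_\kappa$ and $\sum_{\kappa\text{ tiny}}\alpha_\kappa(\bar z_\kappa-N_\kappa)\le2d\lambda K$.

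\medskip
By Claim~\ref{cl:load}, at most $2d/\theta$ blocks of a class start together. Within a window, neither the slot nor the set of active long and regular jobs changes. The second statement therefore follows from~\eqref{eq:roundedload}, applied at time $\tau_W$ in a pure window and at any time in the others. Finally, by Lemma~\ref{lem:count}, the sum in the third statement is at most $4q\theta K+2d\lambda K\le5q\xi\le\delta$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider any iteration of Algorithm~\ref{alg} that finds a placement. Each job of a long class occupies the range of its class, the jobs of the placed blocks run inside them, and all other jobs are postponed. Admissibility bounds the rigid load. The inequality $f\le yv$ and~\eqref{eq:overload} bound the flexible load by $(1+\gamma)F_k$. So this is a relaxed schedule, and by Lemma~\ref{lem:repair} the algorithm produces only feasible schedules.

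Now take a correct guess, together with $\lambda$, $F$, $\omega^*$, and the placement from Lemma~\ref{lem:structure}. The list of Lemma~\ref{lem:select} contains an assignment with $\omega_\kappa\le(1+\xi)\omega^*_\kappa+\theta$ for all $\kappa$. For these weights and the same placement, the left side of~\eqref{eq:overload} is at most
\[
(1+\xi)(1+\gamma/4)F_k+2K\theta F_k\le(1+\gamma)F_k.
\]
Thus $\min\{N_\kappa,P_\kappa\}$ blocks of each short class can be placed. By Lemma~\ref{lem:blocks}, we have $\alpha_\kappa P_\kappa\le(1+3\delta)\alpha_\kappa\omega^*_\kappa+7\theta$, and therefore
\[
\alpha_\kappa(P_\kappa-N_\kappa)^+\le3\delta\,\alpha_\kappa N_\kappa+2\alpha_\kappa(\omega^*_\kappa-N_\kappa)^++7\theta.
\]
Since $\sum_\kappa\alpha_\kappa N_\kappa\le2d$ by~\eqref{eq:overload}, a placement of maximum area leaves out blocks of area at most $6d\delta+2\delta+7\xi$. The postponed class has weight at most $(1+\xi)d\delta+\theta$. Altogether, the postponed jobs have area at most $10d\delta$, and Lemma~\ref{lem:repair} gives a makespan of at most $1+29d^2\delta$.

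Undoing the scaling and using Lemma~\ref{lem:round}, we obtain an approximation ratio of at most
\[
\frac{(1+29d^2\delta)(1+\delta)(1+8s\delta)}{1-2\delta}\le e^{41d^2\delta}\le1+\eps.
\]
The running time is calculated in Appendix~\ref{app:count}.
\end{proof}

\section{Application to CPU/GPU Scheduling and Other Platforms}\label{sec:apps}

\begin{proof}[Proof of Corollary~\ref{cor:gpu}]
Let the CPUs be type $1$ and the GPUs type $2$, and put $s=1$. Let $t_j(i,0)$ be the given time on $i$ CPUs. For every $i\ge1$, let $t_j(0,i)$ be the time on a single GPU. Then~\eqref{eq:mono} holds and Theorem~\ref{thm:main} applies. A job that receives several GPUs simply uses one of them.
\end{proof}

The same bound holds if jobs are also monotone moldable on the GPUs. If they may use CPUs and GPUs together, it becomes $2^{O(1/\eps^{12})}n^{1+o(1)}$. Three further models are covered by taking $s=d$.

\begin{corollary}
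For fixed $d$, each of the following makespan problems has a $(1+\eps)$-approximation algorithm with running time $2^{O((1/\eps)^{d+10})}n^{1+o(1)}$.
\begin{enumerate}
\item Scheduling independent moldable jobs on $d$ resources under the monotony assumption of~\cite{PSR21}.
\item Malleable scheduling with unrelated speeds~\cite{FMP19}, if the machines form $d$ groups and each job has the same speed on all machines of a group.
\item General multiprocessor task scheduling on $d$ machines~\cite{CM01,JP05}.
\end{enumerate}
\end{corollary}
\begin{proof}
The assumption of~\cite{PSR21} is~\eqref{eq:mono} with the product replaced by $\max_ra_r/a'_r$, and so it implies~\eqref{eq:mono}.

In the second model, $t_j(a)=h_j(\sum_r\sigma_{rj}a_r)$ for speeds $\sigma_{rj}\ge0$, where $h_j(x)$ is non-increasing and $xh_j(x)$ is non-decreasing. Passing from $a$ to $a'\le a$ with the same support divides the total speed by at most $\max_ra_r/a'_r$. This gives~\eqref{eq:mono}.

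In the third model, the time of a job is an arbitrary function of its set of machines. Make each machine a type of capacity one. Then~\eqref{eq:mono} holds trivially.
\end{proof}

For the second model with an unbounded number of groups, the known ratios are about $3.1462$ for unrelated speeds~\cite{FMP19} and $2+\eps$ for uniform speeds~\cite{Che26}.

\section{Conclusion}

Without contiguity, monotone moldable jobs on a fixed number of resource types can be scheduled almost optimally in almost linear time, whatever the capacities. The cost of accuracy is governed by the number $s$ of types that a job holds at once. For $d>s\ge3$ and under ETH, the best power of $1/\eps$ in the exponent lies between $s-2$ and $s+10$.

The constants of the scheme are far too large for practical use, so it does not replace the algorithms of~\cite{JO26,EJO26}. It would be interesting to close the additive gap, particularly for $s=1$. Our upper bound also does not cover contiguous allotments, whereas our lower bound does. We do not know whether the power $s+O(1)$ can be achieved when every job needs an interval of units of each type it holds.

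\appendix
\section{Hard Instances}\label{app:lower}

This section proves Theorem~\ref{thm:lower}. Under ETH, satisfiability of 3-CNF formulas with $M_0$ clauses cannot be decided in time $2^{o(M_0)}$~\cite{IPZ01}. We use Dinur's PCP of quasi-linear size, combined with the standard linear-size reduction of the number of occurrences.

\begin{lemma}[\cite{Din07,PY91}]\label{lem:pcp}
There are constants $\Delta\in\mathbb{Z}_{>0}$ and $\eta>0$ and a polynomial-time algorithm that maps a 3-CNF formula with $M_0$ clauses to one with $M_0\log^{O(1)}M_0$ clauses, in which every variable occurs in at most $\Delta$ clauses. If the input is satisfiable, so is the output. Otherwise, every truth assignment violates at least an $\eta$-fraction of the output clauses.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the formula of Lemma~\ref{lem:pcp} have $N$ variables and $M$ clauses, so that $N/3\le M\le\Delta N$. Let $h=s-1$, and let $W\ge2$ be an integer with $W^{h-1}\ge2hN$. The entries of a vector in $[W]^h$ have fewer than $hW$ possible sums. We can therefore give the $2N$ literals $L$ distinct \emph{codes} $c(L)\in[W]^h$ that all have the same sum. In particular,
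\begin{equation}\label{eq:code}
c(L)\le c(L')\implies L=L'.
\end{equation}

There are two types $U$ and $V$ of capacity $1$, and $h$ \emph{code types} of capacity $W+1$. If $d>s+1$, the other types remain unused. A \emph{mode} $(u,c,p)$ consists of a type $u\in\{U,V\}$, a vector $c\in[W]^h$, and a \emph{nominal time} $p$. If the support of an allotment $a$ consists of $u$ and the code types, the mode takes time
\[
p\cdot\max\Bigl\{1,\ \max_{i\in[h]}\frac{c_i}{a_i}\Bigr\}.
\]
For other supports its time is infinite. The time of a job is the minimum over its modes. Each mode satisfies~\eqref{eq:mono}, and hence so does the minimum. We create the following jobs.
\begin{itemize}
\item For each variable, a job with the modes $(U,c(L),\Delta)$ for its two literals $L$.
\item For each clause, a job with the modes $(V,(W+1)\mathbf{1}-c(L),1)$ for its literals $L$.
\item $\Delta N-M$ filler jobs, which run on $V$ alone and take time $1$.
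\end{itemize}
The nominal times sum to $\Delta N$ on $U$, and also on $V$.

\medskip\noindent\textbf{Case 1 (The formula is satisfiable):}
Run the variable jobs back to back, each with the code of its true literal. For each clause choose a true literal, and run the clause job in the corresponding mode during one of the $\Delta$ time units of that variable job. There is room, since a variable occurs in at most $\Delta$ clauses. The fillers take the remaining time units on $V$. The makespan is $\Delta N$.

\medskip\noindent\textbf{Case 2 (Every truth assignment violates at least $\eta M$ clauses):}
Consider a schedule of makespan $(1+x)\Delta N$. Call a job \emph{slow} if it exceeds its nominal time, and \emph{fast} otherwise. The excess of a slow job is at least a $1/W$-fraction of its nominal time. On each of $U$ and $V$, the idle time and the excesses add up to $x\Delta N$. Hence at most $Wx\Delta N$ clause jobs are slow. Likewise, the total time during which no fast variable job runs is at most $(W+1)x\Delta N$.

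A fast variable job holds at least $c(L)$ for one of its literals $L$. Make this literal true, and set the other variables arbitrarily. A fast clause job holds at least $(W+1)\mathbf{1}-c(L')$ for one of its literals $L'$. If the two jobs overlap in time, the capacities force $c(L)\le c(L')$. By~\eqref{eq:code}, the clause is then satisfied.

So the job of a violated clause is either slow or runs entirely while no fast variable job does. Clause jobs run one at a time and take time at least $1$. Thus
\[
\eta N/3\le\eta M\le(2W+1)x\Delta N\le3Wx\Delta N,\qquad\text{that is,}\qquad x\ge\frac{\eta}{9\Delta W}.
\]

Consequently, a $(1+\eps)$-approximation with $\eps=\eta/(10\Delta W)$ decides satisfiability.

For the first statement, take the smallest valid $W$, so that $W=O(N^{1/(s-2)})$. The tables have size polynomial in $N$. The assumed scheme would run in time $2^{O(N^{1-\mu/(s-2)})}N^{O(1)}=2^{o(M_0)}$.

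For the second statement, take $W=2$, $\eps_0=\eta/(20\Delta)$, and the smallest valid $s$, so that $s=O(\log N)$. The tables again have polynomial size. The assumed algorithm would run in time $2^{N^{o(1)}}=2^{o(M_0)}$. Both bounds contradict ETH.
\end{proof}

The schedule in Case~1 is contiguous if variable jobs take the lowest-numbered units of each type and clause jobs the highest. Theorem~\ref{thm:lower} therefore also holds when contiguity is required.

\section{The Dynamic Programs}\label{app:dp}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Each class has a \emph{demand} in $\{0,\dots,q\}^R$. For a long class, it consists of the rigid part in the slots of its range and of zeros elsewhere. For other classes it is zero. An assignment is admissible if and only if the demands of its jobs sum to at most $\beta=(m-F_k)_k$.

\medskip\noindent\textbf{Rounding.}
Round each finite weight up to the least possible number $\frac{\theta}{2n}(1+\xi/4)^i$ with $i\in\mathbb{Z}_{\ge0}$. This raises a class weight $\omega^*_\kappa$ to at most $(1+\xi/4)\omega^*_\kappa+\theta/2$. It therefore suffices to match the rounded class weights up to a factor $1+\xi/4$. Two jobs are of the same \emph{kind} if their rounded weights agree for all classes. A rounded weight takes $Z^{O(1)}$ values, so there are $Z^{O(K)}$ kinds.

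\medskip\noindent\textbf{Bundling.}
Initially, every job is a bundle of size one. While more than $K$ bundles have the same kind and size, merge two of them. We then consider only assignments that keep each bundle within one class. This loses nothing. Among more than $K$ such bundles, two always receive the same class, and by symmetry we may assume that these are the merged ones. In the end, all sizes have the form $2^h$ with $0\le h\le H:=\lceil\log n\rceil$, and there are at most $B=Z^{O(K)}$ bundles of each size.

\medskip\noindent\textbf{Bundles of one size.}
Let $\zeta=\xi/(16(H+1))$. Two partial assignments are \emph{similar} if, in every class, their weights are both zero or lie in the same interval $[(1+\zeta)^i,(1+\zeta)^{i+1})$ with $i\in\mathbb{Z}$. Nonzero class weights lie in $[\theta/(2n),2n]$, so similarity has $Z^{O(K)}$ equivalence classes.

For each $h$, arrange the bundles of size $2^h$ as the leaves of a binary tree of depth at most $H$. A leaf lists all classes that its bundle may enter. An inner node combines the lists of its children in all ways. Among similar combinations with the same total demand, it keeps only one. Such a demand is $2^h$ times a vector in $\{0,\dots,qB\}^R$. Thus every list has length at most $(qB+1)^RZ^{O(K)}=Z^{O(KR)}$. If there is no bundle of size $2^h$, the list for $h$ consists of the empty assignment.

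\medskip\noindent\textbf{Combining the sizes.}
Start with the empty assignment. For $h=H,\dots,0$, combine the current list with the root list for size $2^h$. Discard every combination whose demand $D$ violates $D\le\beta$. The \emph{key} of a remaining combination is the vector with entries
\[
\min\bigl\{\lfloor(\beta_i-D_i)/2^h\rfloor,\ qB\bigr\},\qquad i\in[R].
\]
Among similar combinations with the same key, keep only one. The length of the list is again $Z^{O(KR)}$.

At this stage, all demands are multiples of $2^h$. So in each coordinate, two combinations with the same key either have the same demand or both leave at least $qB2^h$ units. This is more than all smaller bundles together can demand. Hence the two combinations have the same admissible completions.

Now follow any admissible assignment through the computation, and replace each discarded part by the one that was kept. Admissibility is preserved. The weight of a bundle passes through at most $2(H+1)$ replacements. Each class weight therefore grows by a factor of at most $(1+\zeta)^{2(H+1)}\le e^{\xi/8}\le1+\xi/4$. We combine $O(n)$ pairs of lists and store combinations as pairs of pointers. This gives the stated running time.
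\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:place}]
We sweep over the $1/\lambda$ windows of length $\lambda$. For each short class $\kappa$, a state records how many blocks have been started in total, and how many were started at each of the last $2q$ multiples of $g_\kappa$. Since $\ell_\kappa\le2qg_\kappa$, the state determines the running blocks. It also determines the area placed so far.

A transition chooses the blocks that start in the next window. It checks~\eqref{eq:overload}, the bounds $P_\kappa$, and the conditions on a placement. At the end, we return a reachable state of maximum area. The number of states per window is at most
\[
\bigl(2d/(\theta\lambda)+1\bigr)^K\bigl(2d/\theta+1\bigr)^{2qK}.
\]
As $\log(1/\lambda)\le\Lambda+2q\log q=O(q\Lambda)$, the total time is $2^{O(Kq\Lambda)}$.
\end{proof}

\section{Counting and Running Time}\label{app:count}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
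Fix a range $I$. A nonzero entry $v_r$ of a template is either $\xi\theta F_{I,r}$ or a round number in $[\xi\theta F_{I,r},2F_{I,r}]$. Since $\xi\ge\theta$, this leaves at most $q(2\Lambda+2)+1$ values. A nonzero rigid entry has $q$ values. Together these are at most $3q\Lambda$ possibilities. The supports of $b$ and $v$ are disjoint and have at most $s$ elements in total. So there are at most $(3dq\Lambda+1)^s\le(4dq\Lambda)^s$ pairs $(b,v)$.

There are at most $q^4$ ranges. As $\Lambda\le q\log q$, the number of pairs $(g,\ell)$ is at most
\[
2q\log(1/\lambda)\le6q^2\log q\le q^3-3.
\]
Adding up the four sorts of classes gives the bound $K$. Finally, $4d\Lambda\le80d^2\log q\le q^2$. Hence $K\le q^{7+3s}\le q^{10s}$, and $K\theta\le q^{-10s}\le\xi$.
\end{proof}

\begin{proof}[Running time of Algorithm~\ref{alg}]
The integers from which an entry of a candidate profile arises lie in $[m_r/2,m_r]$ if $m_r\ge2nq$, and in $[0,2nq]$ otherwise. So each entry has $O(\xi^{-1}\log(nq))$ values, and the outer loop has $Z^{O(R)}$ iterations. In each of them, the weights are computed in time $n|\cA|Z^{O(1)}=nZ^{O(R)}$. By Lemmas~\ref{lem:repair}, \ref{lem:select}, \ref{lem:blocks}, and~\ref{lem:place}, and since $\log(Kq)=O(\Lambda)$, the total time is
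\[
n\cdot Z^{O(KR)}\cdot2^{O(Kq\Lambda)}=n\cdot2^{O(KR\Lambda)}\cdot(\log2n)^{O(KR)}.
\]
If $KR\le\sqrt{\log2n}$, the last factor is $n^{o(1)}$. Otherwise $\log2n<(KR)^2$, and the last factor is $2^{O(KR\Lambda)}$. The running time is therefore $2^{O(KR\Lambda)}n^{1+o(1)}$, where
\[
KR\Lambda\le q^{s+9}\,(80d^2\log q)^{s+1}\qquad\text{and}\qquad q\le2^{11}d^2/\eps.
\]
This is $(d/\eps)^{O(s)}$ in general. For fixed $d$, it is $O\bigl((1/\eps)^{s+9}\log^{s+1}(1/\eps)\bigr)=O\bigl((1/\eps)^{s+10}\bigr)$.
\end{proof}

\end{document}
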